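# Beyond Fritz John Points in a Filter Active-Set Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem for the filter active-set method of Friedlander, Gould, Leyffer, and Munson provides a Fritz John accumulation point. We modify the method, chiefly in its restoration phase, and prove a stronger result without a constraint qualification. For twice continuously differentiable data and bounded iterates, the modified method stops at a Karush–Kuhn–Tucker (KKT) point, approaches infeasible stationary points of the constraint violation, or has only feasible accumulation points. In the last case, each accumulation point of least objective value either is a KKT point or has two properties. First, it has an abnormal Fritz John multiplier whose constraint Hessian, on the null space of the active Jacobian, has fewer positive eigenvalues than the corank of that Jacobian. Second, it is the limit of an approximate KKT sequence whose multipliers grow at least like the inverse square root of the violation. Both bounds are sharp, and neither follows from the usual first- and second-order sequential optimality conditions. If the constraints are analytic, the result covers every accumulation point.

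**Keywords:** Nonlinear programming, filter methods, degenerate constraints, sequential optimality conditions.

**AMS-MSC2020:** 90C30, 90C46, 49M37, 65K05.

## 1 Introduction

We study the problem

$$
(P)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)\ge0,\quad i=1,\dots,m,
$$

with $C^2$ functions $f$ and $c_i$. An equation may be entered as a pair $c_i\ge0$, $-c_i\ge0$.

Friedlander, Gould, Leyffer, and Munson [17] proposed the filter active-set method FASTr for $(P)$. Their Theorem 3.9 states that, if the iterates are bounded, then restoration fails, a KKT point is found, or some accumulation point is a Fritz John (FJ) point. Every feasible point at which the Mangasarian–Fromovitz condition fails is an FJ point, whatever the objective.

What can an algorithm guarantee at such points? Other analyses of filter and funnel methods [12, 16, 18, 20, 21] rely on regularity assumptions to reach KKT points. The strongest guarantees that we know without such assumptions belong to penalty and augmented Lagrangian methods. Their feasible limit points satisfy sequential optimality conditions of first order [2, 3, 6] or second order [5]. These give KKT points under weak constraint qualifications, most recently the local error bound [4, 19].

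The theory of necessary conditions goes further. Let $\kappa$ be the corank of the active constraint gradients. At a non-KKT point, the second-order sequential conditions yield a nonzero $\lambda\ge0$ with $\sum\lambda_i\nabla c_i=0$ such that $\sum\lambda_i\nabla^2c_i$ has at most $\kappa$ positive eigenvalues on the null space of the active Jacobian. This is Arutyunov's index bound [7]. For local minimizers the bound was lowered to $\kappa-1$ by Arutyunov, Karamzin, and Pereira [8, 9]; see also [1]. The last unit matters. For one constraint with zero gradient, the bound $\kappa$ admits a saddle of the constraint, from which feasible descent is possible, whereas $\kappa-1$ forces $\nabla^2c_1\preceq0$. We know of no local optimization method proved to attain the bound $\kappa-1$.

We give a variant of FASTr that attains it. Suppose the iterates are bounded and the method neither stops at a KKT point nor fails in restoration. Theorem 3.8 shows that every accumulation point of least objective value is a KKT point or satisfies both of the following:

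- the index bound $\kappa-1$;
- the first- and second-order sequential conditions, along a sequence on which (multiplier norm)² × (constraint violation) is bounded below by an explicit positive constant.

Under a Łojasiewicz inequality, which holds for analytic constraints, this applies to every accumulation point. The method uses convex quadratic programs, gradient steps, and eigenvector steps. An example shows that the original method does not have this property.

Several ingredients are borrowed. The regularized linear program and the main loop come from [17], and the filter from [12, 15]. Penalization with a proximal term is the classical route to enhanced FJ conditions [10, 22], and the norm perturbation is Ekeland's [14]. The square-root gain in the objective at non-KKT points appears in [18, 23]. Real algebraic geometry has been used before for index bounds at local minimizers [8, 9]. Our main observation is that rejection by the filter can replace local minimality in arguments of this kind.

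Section 2 presents the algorithm, and Section 3 analyzes it. Section 4 gives consequences and examples, and Section 5 lists limitations.

We write $g=\nabla f$ and $a_i=\nabla c_i$, and $A$ is the matrix with columns $a_i$. Norms are Euclidean, $e$ is the vector of ones, $c^-=\max(0,-c)$, and $h(x)=\|c^-(x)\|$. A subscript $k$ or $*$ denotes evaluation at $x_k$ or $x_*$.

## 2 The Algorithm

We recall the steps of FASTr, show how they can fail, and then describe the changes.

### 2.1 Regularized LP and EQP Steps

At a point $x$, the step $d_{LP}$ solves the regularized linear program

$$
\mathrm{RLP}(x,\mu)\qquad \underset{d}{\text{minimize}}\ \mu g^Td+\tfrac12\|d\|^2\quad\text{subject to}\quad c+A^Td\ge0 .
$$

Let $y\ge0$ be a multiplier vector of this problem divided by $\mu$. Stationarity and complementarity give

$$
g-Ay=-d_{LP}/\mu,\qquad \Delta l:=-g^Td_{LP}=\|d_{LP}\|^2/\mu+y^Tc. \tag{2.1}
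$$

The active constraints of the RLP define an equality-constrained quadratic program (EQP), whose solution $d_{QP}$ is tried first. Our analysis allows $d_{QP}$ to be any vector.

### 2.2 Difficulties at Degenerate Points

Consider

$$
\text{minimize}\ x_1^4+\tfrac12(x_2-1)^2\quad\text{subject to}\quad -x_1x_2\ge0. \tag{2.2}
$$

At $(r,0)$ with $r>0$ we have $d_{LP}=(-4\mu r^3,0)$ and $y=1/r$. With exact Hessians, $d_{QP}=(-r/3,0)$. This step preserves feasibility and reduces $f$ by $\frac{65}{81}r^4$, which exceeds $\Delta l=16\mu r^6$ for small $r$. It therefore passes the acceptance tests of [17], and the iterates converge to the origin. The origin is an FJ point, but $(0,1)$ is a feasible descent direction there.

### 2.3 Globalization and the Filter

Fix $0<\gamma<\beta<1$. A point $z$ is *acceptable* to a pair $(\bar h,\bar f)$ if

$$
h(z)\le\beta\bar h\quad\text{or}\quad f(z)\le\bar f-\gamma h(z). \tag{2.3}
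$$

It is acceptable to the filter $\mathcal F$ if it is acceptable to each pair in $\mathcal F$. Deleting dominated pairs does not affect this test, so we never delete pairs.

Fix $\sigma\in(0,1)$ and $\delta,Y>0$, and let $\Delta f=f_k-f(x_k+d)$. A step $d$ is *accepted* if $x_k+d$ is acceptable to $\mathcal F\cup\{(h_k,f_k)\}$ and one of the following holds:

$$
\begin{aligned}
&\text{f-type:}&&\Delta l\ge\delta h_k^2\ \text{ and }\ \Delta f\ge\sigma\Delta l;\\
&\text{h-type:}&&\Delta l<\delta h_k^2\ \text{ and }\ \Delta f\ge-Y h_k^{1/2}.
\end{aligned} \tag{2.4}
$$

The last inequality is absent from [17] and is used only in Lemma 3.3. We enter restoration if the RLP is infeasible, if $\|y\|>Y$, or if $\mu$ falls below a fixed $\mu_{\min}>0$.

### 2.4 Feasibility Restoration

Choose tolerances $\omega_j\downarrow0$, positive integers $n_k\to\infty$ (arbitrarily slowly), and positive penalty parameters $\rho_j\uparrow\infty$ with

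$$
\Gamma:=\limsup_{j\to\infty}\rho_{j+1}/\rho_j<\infty .
$$

For example, $\rho_j=2^{\sqrt j}$ gives $\Gamma=1$.

Restoration at $x_k$ first computes *probes* $x_k+d_l$ for $l=1,\dots,n_k$. With $\mu_l=2^{-l}$, the step $d_l$ solves

$$
\underset{d}{\text{minimize}}\ \mu_l g_k^Td+\tfrac12\|d\|^2\quad\text{subject to}\quad c_k+(h_k+\mu_l^3)e+A_k^Td\ge0. \tag{2.5}
$$

This is an RLP with shifted constraints, for which $d=0$ is feasible.

Given a center $x$, a weight $\eta\ge0$, and a *level* $j\ge1$, define

$$
\begin{aligned}
R_j(z)&=\eta\Big(\sqrt{\|z-x\|^2+\rho_j^{-2}}-\rho_j^{-1}\Big)+\tfrac14\|z-x\|^4,\\
P_j(z)&=f(z)+\tfrac12\rho_jh(z)^2+R_j(z).
\end{aligned}
$$

The first term of $R_j$ lies between $0$ and $\eta\|z-x\|$. Since $h^2$ need not be twice differentiable, we measure curvature by

$$
W(z,\rho)=\nabla^2f(z)-\rho\sum_i c_i^-(z)\nabla^2c_i(z)+\rho\sum_{i\in J(z,\rho)}a_i(z)a_i(z)^T,
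$$

where $J(z,\rho)=\{i:c_i(z)\le\rho^{-2}\}$. Put $B_j(z)=W(z,\rho_j)+\nabla^2R_j(z)$.

The *descent routine* reduces $P_j$ until

$$
\|\nabla P_j(z)\|\le\omega_j\quad\text{and}\quad B_j(z)\succeq-\omega_jI. \tag{2.6}
$$

If the first test fails, it takes $p=-\nabla P_j/\|\nabla P_j\|$. If only the second fails, it takes a unit eigenvector $p$ for the least eigenvalue of $B_j$, with $p^T\nabla P_j\le0$. It then moves to $z+tp$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ such that

$$
P_j(z+tp)\le P_j(z)-\omega_jt^2/4. \tag{2.7}
$$

A *sweep* with weight $\eta$ has center $x_k$ and begins at $z_0=x_k$. At level $j=1,2,\dots$ it selects, among $x_k$, $z_{j-1}$, and the probes, a point with least $P_j$. The descent routine, started there, produces $z_j$. The sweep returns the first $z_j$, $j\ge1$, that is acceptable to $\mathcal F$.

### 2.5 Algorithm Statement

```
Choose x_0 and set F = ∅.
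for k = 0, 1, 2, ...
    choose μ in [μ_min, μ_max]
    while μ ≥ μ_min and no step has been accepted
        if RLP(x_k, μ) is infeasible, leave the loop
        solve it for d_LP and y
        if d_LP = 0, stop: x_k is a KKT point
        if ‖y‖ > Y, leave the loop
        test d = d_QP (if available), then d = d_LP, as in Section 2.3
        if d is accepted, set x_{k+1} = x_k + d; otherwise halve μ
    if an h-type step was accepted, add (h_k, f_k) to F
    if no step was accepted                          (restoration)
        if h_k > 0, add (h_k, f_k) to F
        compute the probes (2.5)
        run one sweep for each η in {0, 1/2, 1/4, ..., 2^(-n_k)}
        let x_{k+1} be a returned point with least f
```

*Figure 1: The modified filter active-set method.*

If $h_k=0$, then $\Delta l\ge0$ by (2.1), so the step is not of h-type. Hence every filter entry has positive violation.

## 3 Convergence Analysis

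We use the two assumptions of [17], with the second covering the restoration phase.

**A1** The functions $f$ and $c$ are of class $C^2$.

**A2** The points $x_k$ and the iterates of the descent routine lie in a compact set $X$.

The iterates of the descent routine satisfy $P_j(z)\le P_j(x_k)$. Their boundedness therefore follows from that of the $x_k$ if $f$ is bounded below and the constraints include finite bounds on all variables.

Only the final assertion of the theorem needs a third assumption.

**A3** There are $\theta\in(0,1)$ and $C,\epsilon_0>0$ such that $h(x)^{2\theta}\le C\|A(x)c^-(x)\|$ for all $x\in X$ with $h(x)\le\epsilon_0$.

A $C^1$ subanalytic function $\psi$ satisfies $|\psi-\psi(\bar x)|^\theta\le C\|\nabla\psi\|$ near each critical point $\bar x$, for some $\theta<1$ and $C$ [11, Theorem 3.1]. Taking $\psi=h^2$ and using compactness shows that A3 holds when $c$ is real analytic.

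There are three outcomes.

**OR** A sweep does not end. Every accumulation point of its points $z_j$ is infeasible and stationary for $h^2$.

**OK** The algorithm stops at a KKT point.

**OI** The sequence $\{x_k\}$ is infinite.

In case OI we call an accumulation point $x_*$ *lowest* if $f_*=\liminf f_k$. By A2, a lowest accumulation point exists.

We now state the conditions that replace the FJ conditions. Let $x_*$ be feasible, with active set $\mathcal A_*$. Let $m_*$ be the number of active constraints, an equation being counted once. Put

$$
N_*=\{p:a_i(x_*)^Tp=0,\ i\in\mathcal A_*\},\qquad
\kappa=m_*-(n-\dim N_*),\qquad
H_\lambda=\sum_i\lambda_i\nabla^2c_i(x_*).
$$

**Condition (I).** There is a unit vector $\lambda\ge0$, supported on $\mathcal A_*$, such that:

- **(I1)** $A_*\lambda=0$.
- **(I2)** Every neighborhood of $x_*$ contains a point $z$ with $f(z)<f_*$ and with $c_i(z)<0$ whenever $\lambda_i>0$.
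- **(I3)** The restriction of the form $H_\lambda$ to $N_*$ has at most $\kappa-1$ positive eigenvalues.

By (I2), $\lambda$ cannot be positive on both halves of an equation.

The KKT residual at $x_*$ is

$$
\chi=\min\{\|g_*-A_*y\|:\ y\ge0,\ y_i=0\text{ for }i\notin\mathcal A_*\}.
$$

Suppose $\chi>0$. By Moreau's decomposition, the projection of $-g_*$ onto the cone $L=\{p:a_i(x_*)^Tp\ge0,\ i\in\mathcal A_*\}$ is $\chi s$, where $\|s\|=1$ and $g_*^Ts=-\chi$. Let

$$
\Lambda=\big\|\big(\max\{0,-s^T\nabla^2c_i(x_*)s\}\big)_{i\in\mathcal A_*}\big\|.
$$

**Condition (S).** There are $z_j\to x_*$ and $\pi_j\to\infty$ such that, with $y_j=\pi_jc^-(z_j)$:

- **(S1)** $g(z_j)-A(z_j)y_j\to0$.
- **(S2)** $f(z_j)+\frac12\|y_j\|h(z_j)<f_*$.
- **(S3)** $W(z_j,\pi_j)\succeq-\epsilon_jI$ for some $\epsilon_j\to0$.
- **(S4)** $\displaystyle\liminf_{j\to\infty}\|y_j\|^2h(z_j)\ge\frac{\chi^2}{2\Gamma^{5/2}\Lambda}$, where the right side is $+\infty$ if $\Lambda=0$.

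### 3.1 Preliminary Lemmas

Assumptions A1 and A2 hold throughout, and $C$ denotes a constant that may change from line to line. We first show that the list of outcomes is complete.

**Lemma 3.1** *The descent routine is finite, and one of OR, OK, and OI occurs.*

**Proof.** The function $\varphi(t)=\frac12\max(0,-t)^2$ satisfies $\varphi(t+v)\le\varphi(t)+\varphi'(t)v+\frac12v^2$. Apply this with $t=c_i(z)$ and $v=c_i(z+d)-c_i(z)$ for $i\in J(z,\rho_j)$. The other constraints remain satisfied for small $d$, uniformly in $z\in X$. Taylor's theorem gives, uniformly in $z\in X$,

$$
P_j(z+d)\le P_j(z)+\nabla P_j(z)^Td+\tfrac12d^TB_j(z)d+o(\|d\|^2).
$$

For either choice of $p$, (2.7) therefore holds for all $t$ below a threshold independent of $z$. Each step reduces $P_j$ by a fixed amount, so the routine is finite.

The while loop is finite because $\mu_{\min}>0$. Suppose that a sweep does not end. The filter is finite and its entries have positive violation, so $h(z_j)$ is bounded away from zero by (2.3). By (2.6), $\rho_jA(z_j)c^-(z_j)$ is bounded. Thus $\nabla h^2(z_j)\to0$, which is outcome OR. ∎

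In Lemmas 3.2–3.6 we assume outcome OI. Let $\mathcal E$ be the set of $k$ for which $(h_k,f_k)$ enters the filter. Then

$$
f_{k+1}\le f_k-\sigma\delta h_k^2\qquad(k\notin\mathcal E). \tag{3.1}
$$

For an f-type step this follows from (2.4). For restoration at a feasible point it follows from $f(z_j)\le P_j(z_j)\le P_j(x_k)=f_k$.

The next result is essentially due to Karas, Oening, and Ribeiro [20]; its first step is [12, Lemma 1].

**Lemma 3.2** *We have $h_k\to0$.*

**Proof.** If $\mathcal E$ is finite, sum (3.1). Suppose that $\mathcal E$ is infinite. Each iterate is acceptable to all earlier entries, so the entries cannot accumulate at a pair with positive violation. Thus $h_k\to0$ along $\mathcal E$.

Let $\bar f=\liminf_{k\in\mathcal E}f_k$, and suppose that $h_k\ge\epsilon>0$ infinitely often. Choose $k_0\in\mathcal E$ with $\beta h_{k_0}<\epsilon$ and $f_{k_0}<\bar f+\gamma\epsilon/2$. If $k>k_0$ and $h_k\ge\epsilon$, then $f_k<\bar f-\gamma\epsilon/2$ by (2.3). By (3.1), the same bound holds at the first index $k'\ge k$ in $\mathcal E$. There are infinitely many such $k'$, contrary to the definition of $\bar f$. ∎

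**Lemma 3.3** *If A3 holds, then $f_k$ converges.*

**Proof.** We first show that, for some $\alpha>0$ and all large $k\in\mathcal E$,

$$
f_{k+1}\le f_k+Ch_k^\alpha. \tag{3.2}
$$

For h-type steps this follows from (2.4). For restoration it suffices to bound $V_j=P_j(z_j)\ge f(z_j)$ in the sweep with $\eta=0$. The choice of starting points gives

$$
V_j\le f_k+\tfrac12\rho_jh_k^2,\qquad V_{j+1}\le V_j+\tfrac12(\rho_{j+1}-\rho_j)h(z_j)^2 .
$$

Let $j_0$ be the first level with $\rho_{j_0}\ge1/h_k$. The ratios $\rho_{j+1}/\rho_j$ are bounded, so $V_j\le f_k+Ch_k$ for $j\le j_0$. For $j\ge j_0$ and large $k$, the first inequality gives $h(z_j)^2\le h_k^2+C/\rho_j\le\epsilon_0^2$. Then A3 and (2.6) give $h(z_j)^2\le C\rho_j^{-1/\theta}$.

If $b>1$ and $\rho_{j'+1}\le G\rho_{j'}$ for $j'\ge j$, comparison with an integral shows that

$$
\sum_{j'\ge j}(\rho_{j'+1}-\rho_{j'})\rho_{j'}^{-b}\le\frac{G^b}{b-1}\,\rho_j^{1-b}. \tag{3.3}
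$$

Hence $V_j\le f_k+Ch_k+Ch_k^{1/\theta-1}$ at every level, which proves (3.2).

Now divide the positive violations into bands $(\beta^{b+1},\beta^b]$, $b\in\mathbb Z$. By (2.3), of two entries in one band the later has the smaller objective value. Fix a large $k_0$ and set $U_k=f_{k_0}+C\sum\beta^{\alpha b}$, with $C$ from (3.2). The sum runs over the bands containing an entry with index in $[k_0,k)$.

We prove by induction that $f_k\le U_k$. For $k\notin\mathcal E$ the induction step follows from (3.1). For $k\in\mathcal E$, let $b$ be the band of $h_k$, and let $k'\in[k_0,k]$ be the first index of an entry in that band. Then

$$
f_{k+1}\le f_{k'}+C\beta^{\alpha b}\le U_{k'}+C\beta^{\alpha b}=U_{k'+1}\le U_{k+1}.
$$

By Lemma 3.2, $\sup_k U_k-f_{k_0}\to0$ as $k_0\to\infty$. Therefore $\limsup f_k\le\liminf f_k$. ∎

The next lemma deals with iterations that avoid restoration.

**Lemma 3.4** *Let $x_*$ be a lowest accumulation point. If $x_k\to x_*$ along a subsequence of f-type or h-type iterations, then $x_*$ is a KKT point.*

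**Proof.** Along the subsequence, $\limsup(f_k-f_{k+1})\le0$ and $h_k\to0$. Thus $\limsup\Delta l\le0$ by (2.4). From (2.1),

$$
\|d_{LP}\|^2/\mu+y^T\max(c_k,0)\le\Delta l+Yh_k .
$$

Both terms on the left therefore tend to zero. Since $\mu\in[\mu_{\min},\mu_{\max}]$, we also have $g_k-A_ky\to0$. The vectors $y$ are bounded, and any limit of them is a KKT multiplier. ∎

For the next two lemmas, let $x_*$ be a lowest accumulation point with $\chi>0$. By Lemma 3.4, it is the limit of a subsequence of restoration iterations. In (2.5), $d_l/\mu_l$ is the projection of $-g_k$ onto a convex set containing zero, so its norm is at most $\|g_k\|$. By a diagonal argument we may assume that, for each $l$, the $l$th probe converges along this subsequence to a point $p_l$.

**Lemma 3.5** *Let $t_l=\chi2^{-l}$. As $l\to\infty$,*

$$
p_l=x_*+t_ls+o(t_l),\qquad h(p_l)\le\tfrac12(\Lambda+o(1))t_l^2 .
$$

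*Consequently, with center $x_*$ and with $o(1)$ terms independent of $j$,*

$$
P_j(p_l)\le f_*-(\chi-\eta-o(1))t_l+\tfrac18\rho_j(\Lambda+o(1))^2t_l^4. \tag{3.4}
$$

**Proof.** Fix a large $l$. For large $k$, the step $\mu_l\chi s$ is feasible in (2.5). For $i\notin\mathcal A_*$ this follows from $c_i(x_*)>0$. For $i\in\mathcal A_*$ it follows from $c_i(x_k)+h_k\ge0$ and $\chi a_i(x_k)^Ts\ge-\mu_l^2$.

Put $v_l=(p_l-x_*)/\mu_l$. Letting $k\to\infty$ gives

$$
g_*^Tv_l+\tfrac12\|v_l\|^2\le-\tfrac12\chi^2,\qquad a_i(x_*)^Tv_l\ge-\mu_l^2\quad(i\in\mathcal A_*).
$$

The unique minimizer of $g_*^Tv+\frac12\|v\|^2$ over $L$ is $\chi s$, with value $-\frac12\chi^2$. Hence $v_l\to\chi s$. Inactive constraints hold at $p_l$ for large $l$, and for $i\in\mathcal A_*$,

$$
c_i(p_l)\ge-\mu_l^3+\tfrac12t_l^2s^T\nabla^2c_i(x_*)s+o(t_l^2).
$$

This bounds $h(p_l)$. Inequality (3.4) follows because $g_*^Ts=-\chi$. ∎

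We now pass to the limit in the sweeps. Here the filter takes the place of local minimality.

**Lemma 3.6** *Let $\eta\in\{0,\frac12,\frac14,\dots\}$ with $\eta<\chi$, and define $P_j$ with center $x_*$. There are points $w_j\to x_*$ satisfying (2.6) whose values $V_j=P_j(w_j)$ converge to $f_*$ and satisfy*

$$
V_{j+1}\le P_{j+1}(w_j),\qquad V_j\le P_j(p_l)\quad\text{for all } j,l. \tag{3.5}
$$

*Moreover, for some $b_0>0$ and all large $j$,*

$$
V_j\le f_*-b_0\rho_j^{-1/3}. \tag{3.6}
$$

**Proof.** Consider the sweeps with weight $\eta$ along our subsequence. Suppose that infinitely many of them end at the same level $j$. For those, $f_{k+1}\le f(z_j)$, which is at most the value of the level-$j$ function at any probe. Since $\liminf f_k=f_*$, we obtain $f_*\le P_j(p_l)$ for every $l$. This contradicts (3.4) for large $l$.

Thus, for each fixed $j$ and all large $k$, the point $z_j$ is computed and rejected by the filter. After a further diagonal extraction, it converges to a point $w_j\in X$ as $k\to\infty$. The choice of starting points gives (3.5) and $V_j\le f_*$.

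The first test in (2.6) passes to the limit by continuity. So does the second, because $J(z,\rho_j)\subseteq J(w_j,\rho_j)$ for $z$ near $w_j$, and additional indices add positive semidefinite terms.

Since $V_j\le f_*$ and $f$ is bounded on $X$, we have $h(w_j)\to0$. Let $\epsilon>0$. Only finitely many filter entries have objective value below $f_*-\epsilon$, and each has positive violation. Hence there is $\epsilon'>0$ such that every entry $(\bar h,\bar f)$ with $\bar h<\epsilon'$ has $\bar f\ge f_*-\epsilon$.

A point $z$ with $h(z)<\beta\epsilon'$ can be rejected only by such an entry, and then $f(z)>f_*-\epsilon-\gamma h(z)$. It follows that $f(w_j)\ge f_*-\epsilon-\gamma h(w_j)$ for large $j$. Therefore $\liminf f(w_j)\ge f_*$. Together with

$$
f(w_j)+\tfrac14\|w_j-x_*\|^4\le V_j\le f_*,
$$

this gives $w_j\to x_*$ and $V_j\to f_*$.

Finally, choose $\xi>0$ with $(\Lambda+1)^2\xi^3\le4(\chi-\eta)$. For large $j$, choose $l$ with $\frac12\xi\rho_j^{-1/3}<t_l\le\xi\rho_j^{-1/3}$. Then (3.4) and (3.5) give $V_j\le f_*-\frac14(\chi-\eta)t_l$, which proves (3.6). ∎

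The last lemma supplies the extra dimension in (I3). It uses three standard facts [13].

- A set defined by a first-order formula in real polynomial inequalities is semialgebraic.
- An infinite semialgebraic subset of $\mathbb R$ contains an interval.
- A semialgebraic family of nonempty sets over an interval has a $C^1$ selection on some open subinterval.

**Lemma 3.7** *Let $N\subseteq\mathbb R^n$ and $Z\subseteq\mathbb R^m$ be subspaces, and let $Z_+\subseteq Z$ be a closed polyhedral cone. Let $H_\nu$ be a symmetric matrix depending linearly on $\nu$. Fix $g\in\mathbb R^n$, $\bar\tau>0$, and an integer $q\ge0$.*

*Suppose that, for each $\eta$ in a positive sequence tending to zero, there are unit vectors $u\in N$ and $\lambda\in Z_+$, a number $\tau\in[0,\bar\tau]$, and a $q$-dimensional subspace $K\subseteq N$ such that:*

- *(a) $K\perp g+\eta u$, and $K\perp H_\nu u$ for all $\nu\in Z$;*
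- *(b) $\tau(g+\eta u)-H_\lambda u\perp N$;*
- *(c) $u^TH_\lambda u\le0$, and $p^TH_\lambda p\le\eta\tau\|(I-uu^T)p\|^2$ for all $p\in K$.*

*Then, for some unit vector $\lambda\in Z_+$, the form $H_\lambda$ is negative semidefinite on a $(q+1)$-dimensional subspace of $N$.*

**Proof.** Suppose first that $u\notin K$ for infinitely many members of the sequence. For $v=p+tu$ with $p\in K$, conditions (a) and (c) give

$$
v^TH_\lambda v=p^TH_\lambda p+t^2u^TH_\lambda u\le\eta\tau\|(I-uu^T)v\|^2\le\eta\bar\tau\|v\|^2 .
$$

Let $\eta\to0$ along a subsequence on which $\lambda$ and the subspace $K\oplus\mathbb Ru$ converge. This proves the claim.

Otherwise, there are infinitely many $\eta$ admitting a tuple $(u,\lambda,\tau,K)$ as in the statement with $u\in K$. Represent $K$ by its orthogonal projector. The conditions are then semialgebraic, so on some open interval of values of $\eta$ we can select such a tuple as a $C^1$ function of $\eta$.

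Since $u\in K$, condition (a) gives $g^Tu=-\eta$ and $u^TH_\nu u=0$ for all $\nu\in Z$. Differentiate these identities and $\|u\|^2=1$. We obtain

$$
u'\in N,\qquad (g+\eta u)^Tu'=-1,\qquad u'^TH_\nu u=0\quad(\nu\in Z). \tag{3.7}
$$

In particular $u'\notin K$, by (a). Taking the inner product of the vector in (b) with $u'$ shows that $\tau=0$ throughout the interval. Hence $H_\lambda u\perp N$, and differentiation gives

$$
H_\lambda u'+H_{\lambda'}u\perp N,\qquad \lambda'\in Z .
$$

Every $v\in K\oplus\mathbb Ru'$ lies in $N$ and is orthogonal to $H_{\lambda'}u$, by (a) and (3.7). Therefore $v^TH_\lambda u'=0$ for all such $v$. For $v=p+tu'$ with $p\in K$, it follows that $v^TH_\lambda v=p^TH_\lambda p$. This is nonpositive by (c), since $\tau=0$. ∎

### 3.2 Main Convergence Result

The sweeps with $\eta=0$ yield (S), and those with $\eta>0$ yield (I).

**Theorem 3.8** *Let A1 and A2 hold. For the algorithm of Figure 1, either OR or OK occurs, or the sequence of iterates is infinite and has the following properties.*

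1. *Every accumulation point is feasible, and at least one is lowest.*
2. *Every lowest accumulation point either is a KKT point or satisfies both (I) and (S).*
3. *If A3 also holds, in particular if $c$ is real analytic, then every accumulation point is lowest.*

**Proof.** Lemmas 3.1–3.3 and compactness give everything except part 2. Let $x_*$ be a lowest accumulation point with $\chi>0$.

*Condition (S).* Apply Lemma 3.6 with $\eta=0$, and set $y_j=\rho_jc^-(w_j)$. The gradient and Hessian of $R_j$ at $w_j$ tend to zero, so (2.6) gives (S1) and (S3) with $z_j=w_j$ and $\pi_j=\rho_j$. Since $\|y_j\|h(w_j)=\rho_jh(w_j)^2$, inequality (3.6) gives (S2) for large $j$.

Suppose that $\|y_j\|^2h(w_j)=\rho_j^2h(w_j)^3\le E$ for all large $j$. Take $0<\chi'<\chi$, $\Lambda'>\Lambda$, and $G>\Gamma$. The first inequality in (3.5), the limit $V_j\to f_*$, and (3.3) give, for large $j$,

$$
f_*-V_j\le\tfrac12\sum_{j'\ge j}(\rho_{j'+1}-\rho_{j'})h(w_{j'})^2\le\tfrac32E^{2/3}G^{4/3}\rho_j^{-1/3}.
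$$

By (3.4) and (3.5), for large $l$,

$$
f_*-V_j\ge\chi't_l-\tfrac18\rho_j\Lambda'^2t_l^4 .
$$

Put $\bar\rho=2\chi'/(\Lambda'^2t_l^3)$, and choose $j$ with $\rho_j\le\bar\rho<\rho_{j+1}$. For large $l$ we have $\rho_j>\bar\rho/G$, so the two estimates yield

$$
\tfrac34\chi'\le\tfrac32E^{2/3}G^{5/3}\Big(\frac{\Lambda'^2}{2\chi'}\Big)^{1/3}.
$$

Equivalently, $\chi'^2\le2G^{5/2}\Lambda'E$. Letting $(\chi',\Lambda',G)\to(\chi,\Lambda,\Gamma)$ shows that $\limsup\|y_j\|^2h(w_j)$ is at least the right side of (S4). Passing to a subsequence proves (S).

*Condition (I).* Apply Lemma 3.6 with a fixed $\eta\in\{\frac12,\frac14,\dots\}$, $\eta\le\chi/2$. Put

$$
r_j=\|w_j-x_*\|,\qquad y_j=\rho_jc^-(w_j).
$$

By (3.6),

$$
b_0\rho_j^{-1/3}+\tfrac12\|y_j\|h(w_j)\le f_*-f(w_j)\le Cr_j. \tag{3.8}
$$

Hence $r_j>0$ and $\rho_jr_j\to\infty$. With $u_j=(w_j-x_*)/r_j$, it follows that

$$
\nabla R_j(w_j)=\eta u_j+o(1),\qquad r_j\nabla^2R_j(w_j)=\eta(I-u_ju_j^T)+o(1). \tag{3.9}
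$$

The first test in (2.6) now reads

$$
A(w_j)y_j=g_*+\eta u_j+o(1). \tag{3.10}
$$

Let $M>0$ be a Lipschitz constant of $A$ near $x_*$. For large $j$ the vector $y_j$ is supported on $\mathcal A_*$, so

$$
\chi\le\|g_*-A_*y_j\|\le\eta+M\|y_j\|r_j+o(1).
$$

Thus $\liminf\|y_j\|r_j\ge\chi/(2M)$. In particular $\|y_j\|\to\infty$, and (3.8) gives $h(w_j)=o(r_j)$.

Pass to a subsequence on which the sets

$$
\mathcal V=\{i:c_i(w_j)<0\}\subseteq J=J(w_j,\rho_j)\subseteq\mathcal A_*
$$

are constant. We may also assume that the spaces $K_j=\{p:a_i(w_j)^Tp=0,\ i\in J\}$ have constant dimension $q$, and that

$$
K_j\to K,\qquad u_j\to u,\qquad \frac{y_j}{\|y_j\|}\to\lambda,\qquad \frac1{\|y_j\|r_j}\to\tau\in[0,2M/\chi].
$$

Define

$$
\begin{aligned}
N&=\{p:a_i(x_*)^Tp=0,\ i\in J\},\\
Z&=\{\nu:A_*\nu=0,\ \nu_i=0\text{ for }i\notin J\},\\
Z_+&=\{\nu\in Z:\nu\ge0,\ \nu_i=0\text{ for }i\notin\mathcal V\}.
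\end{aligned}
$$

Clearly $K\subseteq N$, and (3.10) gives $\lambda\in Z_+$. For $i\in J$ we have $|c_i(w_j)|\le\max\{h(w_j),\rho_j^{-2}\}=o(r_j)$, so $u\in N$.

We verify (a)–(c) of Lemma 3.7 with $g=g_*$. We use the expansion

$$
A(w_j)\nu=A_*\nu+r_jH_\nu u_j+o(r_j), \tag{3.11}
$$

which is uniform for bounded $\nu$. Given $p\in K$, choose $\hat p_j\in K_j$ with $\hat p_j\to p$.

(a) We have $\hat p_j^TA(w_j)y_j=0$, so $p\perp g_*+\eta u$ by (3.10). For $\nu\in Z$ we have $\hat p_j^TA(w_j)\nu=0$, so $p\perp H_\nu u$ by (3.11).

(b) Divide (3.10) by $\|y_j\|r_j$, insert (3.11) with $\nu=y_j/\|y_j\|$, and project onto $N$. The term containing $A_*\nu$ disappears, and the limit is (b).

(c) Since $\lambda\in Z_+$, we have $0>\lambda^Tc(w_j)=\frac12r_j^2u_j^TH_\lambda u_j+o(r_j^2)$. Thus $u^TH_\lambda u\le0$. Next apply the second test in (2.6) to $\hat p_j$. The terms $a_ia_i^T$ contribute nothing. Dividing by $\|y_j\|$ and using (3.9) gives, in the limit,

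$$
-p^TH_\lambda p+\eta\tau\|(I-uu^T)p\|^2\ge0 .
$$

There are only finitely many triples $(\mathcal V,J,q)$, so one of them occurs for infinitely many $\eta$. Lemma 3.7 gives a unit vector $\lambda\in Z_+$ and a subspace $\Pi\subseteq N$ of dimension $q+1$ on which $H_\lambda$ is negative semidefinite. Condition (I1) holds because $\lambda\in Z$. The points $w_j$ for any one of these $\eta$ give (I2), by (3.8) and the definition of $\mathcal V$.

Let $m_J$ be the number of constraints in $J$, an equation being counted once. Then $q\ge n-m_J$. The space $N_*$ is cut out of $N$ by at most $m_*-m_J$ further linear equations. Hence

$$
\dim(\Pi\cap N_*)\ge n-m_*+1=\dim N_*-(\kappa-1),
$$

which proves (I3). ∎

## 4 Properties of the Limit Points

This section relates (I) and (S) to known conditions and shows that their bounds are sharp.

### 4.1 When the Limit Is a KKT Point

Let A1 and A2 hold, and let $x_*$ be a lowest accumulation point in outcome OI. By Theorem 3.8 and (I1), it is an FJ point, which is the conclusion of [17].

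In (S), a multiplier is positive only if its constraint is violated. Also $\sum_i|(y_j)_ic_i(z_j)|=\|y_j\|h(z_j)\to0$ by (S2). Hence (S1)–(S3) imply the positive, complementary, and second-order approximate KKT conditions of [2, 6, 5]. So $x_*$ is a KKT point under any constraint qualification that makes one of those conditions sufficient. Condition (I) adds new cases.

**Corollary 4.1** *Let $x_*$ be as above.*

1. *Suppose that $H_\lambda$ has at least $\kappa$ positive eigenvalues on $N_*$ for every unit $\lambda\ge0$ that is supported on $\mathcal A_*$ and satisfies (I1) and (I2). Then $x_*$ is a KKT point.*
2. *Suppose that $\kappa=1$, that the linear dependence among the active gradients involves every active inequality that is not part of an equation, and that the corresponding combination of Hessians is nonsingular on $N_*$. Then $x_*$ is a KKT point or an isolated feasible point.*

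**Proof.** Part 1 is immediate from (I3). For part 2, suppose that $x_*$ is not a KKT point, and take $\lambda$ from (I). By (I1) and (I2), it represents a nonzero multiple of the linear dependence. By (I3) and nonsingularity, $H_\lambda$ is negative definite on $N_*$.

Suppose that feasible points $v_j\ne x_*$ converge to $x_*$ with limiting unit direction $u$. Then $u\in L$ and $\lambda^TA_*^Tu=0$, so $u\in N_*$. But $\lambda^Tc(v_j)\ge0$ and Taylor's theorem give $u^TH_\lambda u\ge0$, a contradiction. ∎

In part 2 the limit is therefore a KKT point or a local minimizer. Both parts apply to the constraint in (2.2) at the origin. The local error bound fails there, since $(t,t)$ has violation $t^2$ and distance $|t|$ from the feasible set.

### 4.2 Strictness and Sharpness

*The new conditions do not follow from (S1)–(S3).* In (2.2), take $z=(r,r^3)$ and $\pi=r^{-5}$ with $r\downarrow0$. Then $y=1/r$ and

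$$
g-Ay=\begin{pmatrix}4r^3+r^2\\ r^3\end{pmatrix},\qquad
W=\begin{pmatrix}12r^2+r&2/r\\ 2/r&1+r^{-3}\end{pmatrix}\succeq-4rI .
$$

Also $f(z)+\frac12yh(z)-f(0)=-\frac12r^3+O(r^4)$. Thus the origin satisfies (S1)–(S3), and none of the sequential conditions of [2, 5, 6] excludes it.

However, $\kappa=1$ and $\nabla^2c_1$ has a positive eigenvalue, so (I) fails. For any sequence satisfying (S1) we have $yz_1\to1$ and $yz_2\to0$, so $y^2h(z)\to0$ and (S4) fails too. By Theorem 3.8, under A2 the modified method cannot converge to the origin.

*The index bound is sharp.* Minimize $x_1$ subject to the equations $x_1^2-x_2^2=0$ and $x_1x_2=0$. The origin is the only feasible point, it is not a KKT point, and $\kappa=2$. Every nonzero combination of the two Hessians has exactly one positive eigenvalue. Hence no algorithm can replace $\kappa-1$ by $\kappa-2$ in general.

*The multiplier bound is sharp.* Minimize $-x$ subject to $-x^2\ge0$. The origin is the only feasible point, with $\chi=1$ and $\Lambda=2$. Condition (S1) forces $y_jz_j\to\frac12$, so

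$$
y_j^2h(z_j)\to\tfrac14=\frac{\chi^2}{2\Lambda}.
$$

Thus the exponent in (S4) is optimal, and for $\Gamma=1$ so is the constant.

## 5 Conclusions

For $C^2$ data and bounded iterates, we have replaced the Fritz John alternative in the convergence theorem of [17] by a sharp index bound and a sharp multiplier bound. The result is for a modified method, and example (2.2) shows that some modification is necessary. It covers all accumulation points of least objective value, and all accumulation points when the constraints are analytic.

Some limitations remain. Restoration can still end at infeasible stationary points. It uses exact second derivatives, and its cost grows with $n_k$. We make no second-order claim at KKT limit points, and we give neither a complexity bound nor numerical results. We do not know whether the conclusion holds at every accumulation point without A3.
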